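# Path-by-path uniqueness under a finite action: Nelson processes and arbitrary Borel drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $b$ be any Borel vector field on $[0,1]\times\mathbb R^d$. We prove that, for almost every Brownian path $\omega$, two solutions of $dx=b(t,x)\,dt+d\omega$ with finite energy $\int|b(t,x_t)|^2dt$ coincide as soon as they meet. The null set is the same for all initial times and positions, and the solutions need not be adapted. More generally, let $\Phi(r)/r$ be nondecreasing and $\Phi(r)/r^2$ nonincreasing. Then the energy can be replaced by $\int\Phi(|b(t,x_t)|)\,dt$, for every $b$, if and only if $\int^\infty\Phi(r)r^{-3}dr=\infty$. Applications are given to the Bernstein and Nelson processes with finite entropy relative to Brownian motion, and to the continuity equation.

## 1. Introduction

**1.1. Motivations.** Condition a large sample of Brownian particles on its empirical flow of marginals. The limiting dynamics, a *Nelson process*, solves

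$$\text{minimize } I(Q\mid R)\ \text{ subject to } Q_t=\nu_t,\quad 0\le t\le1, \tag{1}$$

where $R$ is the law of a Brownian motion and $I$ is the relative entropy. Prescribing only $\nu_0$ and $\nu_1$ gives a *Bernstein process*. Léonard [14] studies such problems by convex duality. Under a constraint qualification, he shows that the minimizer inherits the Markov property of $R$ (see also [3]). Whenever (1) has a finite value, its minimizer is a weak solution of

$$dx_t=b(t,x_t)\,dt+d\omega_t \tag{2}$$

with $\omega$ Brownian, $b$ Borel and $\mathbb E\int_0^1|b(t,x_t)|^2dt<\infty$; see [5, 7].

Stochastic mechanics regards (2) as an equation of motion. The variational construction, however, provides only a law, and it gives no regularity of $b$. Does (2) determine the trajectory of a particle from its initial position and the noise that it receives?

We show that it does, for almost every individual noise path. The proof uses only two features of the minimizer: the drift is a function of the present state, and the action is finite. We also find exactly how far the second requirement can be weakened.

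**1.2. The approach.** We estimate the energy which two solutions must spend in order to separate. At distance $\delta$, we truncate the drift at a height of order $1/\delta$. The discarded part displaces the solutions by at most $\delta$, except at a number of dyadic scales which is controlled by the energy.

At each remaining scale, separation forces a certain functional of the truncated flow to reach a fixed level. This happens at times and places which may depend on the whole of $\omega$. A union bound over these times, repeated at every scale, would be too expensive. We integrate over them instead, against a clock which runs at the local average of the truncated $|b|^2$. The expectation of the resulting multiple integral is a product of operators, each with a small norm on a weighted $L^2$ space.

**1.3. Outline of the paper.** The main results are stated in Section 2 and applied in Section 3. Section 4 gathers three tools. The main proofs are in Section 5, and one lemma is postponed to Section 6.

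**1.4. About the literature.** Uniqueness among adapted solutions is due to Zvonkin [22] and Veretennikov [21] for bounded $b$, and to Krylov and Röckner [13] for $b\in L^q_tL^p_x$ with $d/p+2/q<1$. Critical classes are treated in [4, 12, 16]. The preprint [20] states strong solvability when the Girsanov density belongs to $L^{1+\varepsilon}$. Tsirelson's example [19] shows that finite energy is not enough if the drift may depend on the past. For drifts depending on the present state, equations without strong solutions have recently been constructed in $L^\infty_tC^{-\varepsilon}_x$ [11] and in $L^\infty_tL^d_x$ [15].

Uniqueness among all solutions for a fixed $\omega$, called *path-by-path uniqueness*, is a strictly stronger property [18]. Davie [9] proved it for bounded $b$, and Shaposhnikov [17] gave a proof based on flows. Anzeletti, Lê and Ling [2] extended it to the Krylov–Röckner class. For critical drifts, [4] has results for almost every initial point.

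These path-by-path theorems impose a norm condition on $b$. Ours imposes none on $b$ and restricts the action of the solutions instead, which is the information that (1) supplies. It contains Davie's uniqueness theorem. It does not contain [2], where the action is unrestricted.

We borrow several ideas: Davie's moment estimate [9], the comparison of a solution with a flow [17], dyadic summation in the manner of nonlinear Young integration [6], and energy estimates for expected tensor powers of derivatives [4] (compare [12, 16]). The example proving necessity is the Bessel equation of [8].

**1.5. Notation.** $\mathbb P$ is Wiener measure on $C([0,1],\mathbb R^d)$, with $\omega_0=0$. Balls $B(\xi,r)$ are closed, and matrices carry the Euclidean norm. Gradients and convolutions act on the space variable. The letter $C$ denotes constants which depend only on $d$.

## 2. The main results

**2.1. Solutions and their action.** Fix a Borel function $b:[0,1]\times\mathbb R^d\to\mathbb R^d$ and a path $\omega$. A *solution* on $[s,t]\subset[0,1]$ is a continuous path $x$ such that $\int_s^t|b(r,x_r)|\,dr<\infty$ and

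$$x_v-x_u=\int_u^v b(r,x_r)\,dr+\omega_v-\omega_u,\qquad s\le u\le v\le t.$$

Its *$\Phi$-action* is $\int_s^t\Phi(|b(r,x_r)|)\,dr$. Its *truncated energy*, which is always finite, is

$$E_N(x)=\int_s^t|b(r,x_r)|\,\min(|b(r,x_r)|,N)\,dr .$$

**2.2. Assumption on the action.**

$(H_\Phi)$ $\Phi(0)=0$, and on $(0,\infty)$ the function $\Phi$ is finite and positive, $\Phi(r)/r$ is nondecreasing and $\Phi(r)/r^2$ is nonincreasing.

**2.3. Statement of the results.**

**Theorem 2.1** (The cost of separation). *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $d$ and $\varepsilon$, with the following property. For every Borel $b$, almost every $\omega$ and every $R_0>0$, there is $\ell_0>0$ such that*

$$\min(1,|x_t-y_t|)\le \ell^{\,1-\varepsilon}\exp\Big(C_\varepsilon\big[E_{1/\ell}(x)+E_{1/\ell}(y)\big]\Big) \tag{3}$$

*whenever $0<\ell\le\ell_0$ and $x,y$ are solutions on some interval $[s,t]$ with $|x_s|\le R_0$ and $|x_s-y_s|\le\ell$.*

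**Theorem 2.2** (Uniqueness and its exact range). *Assume $(H_\Phi)$.*

(a) *Suppose that*

$$\int_1^\infty\frac{\Phi(r)}{r^3}\,dr=\infty. \tag{4}$$

*Then, for every Borel $b$ and almost every $\omega$, the following holds on every interval $[s,t]$: two solutions with finite $\Phi$-action which agree at one time agree on $[s,t]$.*

(b) *If (4) fails, then in every dimension there is a Borel $b$ such that, for almost every $\omega$, two different solutions on $[0,1]$ with finite $\Phi$-action start from the origin.*

Some remarks are in order.

- Condition (4) holds for $\Phi(r)=r^2$ and for $r^2/\log(e+r)$. It fails for $r^2/\log^{1+a}(e+r)$, $0<a\le1$.
- If $|b(t,\xi)|\le g(t)$ and $\int_0^1\Phi(g)\,dt<\infty$, every solution has finite action, so (a) is unconditional. This covers the critical space $L^2_tL^\infty_x$.
- By (3), solutions with energy below a given bound depend on their initial points in a locally Hölder way, with any exponent less than one.
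- Existence is not asserted, and it may fail for a general $b$.

## 3. Some applications

**3.1. Bernstein and Nelson processes.**

**Corollary 3.1.** *Let $b$ be Borel, and assume $(H_\Phi)$ and (4). For each $t$ there is a Borel map $S_t:\mathbb R^d\times C([0,t],\mathbb R^d)\to\mathbb R^d$ with the following property. On any probability space, let $W$ have law $\mathbb P$, and let the process $X$ be almost surely a solution on $[0,1]$, driven by $W$, with finite $\Phi$-action. Then*

$$X_t=S_t(X_0,W|_{[0,t]})\quad\text{almost surely.}$$

No filtration is involved, and $X_0$ may depend on $W$.

*Proof.* Uniqueness on $[0,t]$ depends only on $\omega|_{[0,t]}$. By Theorem 2.2 and Fubini's theorem, it holds on a Borel set $\Omega_t\subset C([0,t],\mathbb R^d)$ of full measure. Consider the pairs $(x,\omega)$ such that $\omega\in\Omega_t$ and $x$ is a solution on $[0,t]$ with finite action. They form a Borel set, on which $(x,\omega)\mapsto(x_0,\omega)$ is injective. By the Lusin–Souslin theorem, the image and the inverse map are Borel. Define $S_t(x_0,\omega)=x_t$ on the image and $S_t=0$ elsewhere. $\square$

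Suppose that (1) has a finite value, and take $\Phi(r)=r^2$. The corollary shows that the Nelson process is a strong solution of its equation. Moreover, its trajectory is almost surely the only path of finite energy which solves (2) with the given initial point and noise. In transport terms, every coupling of the data $(x_0,\omega)$ with a finite-energy solution is of Monge type and nonanticipative.

The same holds for a Bernstein process of finite entropy, because it solves (1) for its own flow of marginals.

**3.2. The continuity equation.**

**Corollary 3.2.** *Let $b$ be Borel. For almost every $\omega$, two weakly continuous flows of probability measures which solve*

$$\partial_tm+\operatorname{div}\big(b(t,\cdot+\omega_t)\,m\big)=0,\qquad \int_0^1\!\!\int|b(t,\xi+\omega_t)|^2\,m_t(d\xi)\,dt<\infty,$$

*in the sense of distributions, and which agree at one time, are equal.*

*Proof.* By the superposition principle ([1], Theorem 8.2.1), such a flow consists of the marginals of a probability measure on integral curves $h$ of $b(t,\cdot+\omega_t)$. Almost every $h+\omega$ is then a solution with finite energy. By Theorem 2.2, evaluation at a time $t_0$ is injective on the Borel set of these curves. Hence $m_{t_0}$ determines the measure on curves. $\square$

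In particular, for any $b\in L^2([0,1]\times\mathbb R^d)$, solutions with uniformly bounded probability densities are unique for almost every $\omega$. Nothing is required of the derivatives of $b$.

## 4. Three tools

The Garsia–Rodemich–Rumsey inequality [10] states that, for a continuous function $g$ on an interval and $p>q>2$,

$$|g(v)-g(u)|\le C_{p,q}\,|v-u|^{(q-2)/p}\Big(\iint_{a<a'}\frac{|g(a')-g(a)|^p}{(a'-a)^q}\,da\,da'\Big)^{1/p}. \tag{5}$$

Morrey's inequality states that, for a smooth function $g$ on a ball $B\subset\mathbb R^d$ and $m>d$,

$$|g(\xi)-g(\xi')|\le C_{d,m}\,|\xi-\xi'|^{1-d/m}\,\|\nabla g\|_{L^m(B)},\qquad \xi,\xi'\in B. \tag{6}$$

The third tool is a consequence of Davie's estimate. It is proved in Section 6.

**Lemma 4.1.** *Let $f$ be a bounded Borel function on $[0,1]\times\mathbb R^d$, with values in a Euclidean space, and let $R_0>0$. There is an almost surely finite random variable $\Xi$ such that*

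$$\Big|\int_u^v[f(r,\omega_r+h_r)-f(r,\omega_r+z)]\,dr\Big|\le\Xi\,(v-u)^{2/5}\big(|h_u-z|+\operatorname{Var}h\big)^{4/5}$$

*for all $u<v$, all $|z|\le R_0$ and all continuous $h:[u,v]\to B(0,R_0)$ with finite total variation $\operatorname{Var}h$.*

## 5. The proofs of the results of Section 2

**5.1. One flow for each scale.** Set

$$q=3d+3,\qquad p=2(d+2)q,\qquad \kappa=\frac{q-2}{p},\qquad\alpha=1-\frac{3d}{p}.$$

Thus $p$ is even, $p/3>d$ and $\kappa+\alpha-1=1/p$.

We use three parameters: a small $\mu\in(0,1/e]$, a number $N=2^L\ge16$ with $L$ an integer, and a negative power $\eta$ of $2$. A *scale* is one of the numbers $\delta\in\{2^{-L},\dots,1/2,1\}$.

Let $\chi_\eta$ be a smooth probability density supported in $B(0,\eta)$, and let $k_\delta$ be the probability density proportional to $e^{-|\xi|/\delta}$. For each scale, define

$$M=\mu/\delta,\qquad b_\delta=b\,\min(1,M/|b|),\qquad f_\delta=(b_\delta,\ |b_\delta|^2/M),$$

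$$\beta=b_\delta*\chi_\eta,\qquad V=|b_\delta|^2*\chi_\eta,\qquad F=(\beta,V/M),\qquad w=1+V*k_\delta .$$

The last coordinate of the $\mathbb R^{d+1}$-valued field $F=f_\delta*\chi_\eta$ records the energy. We write $w_\delta$ when the scale has to be shown. The definitions give

$$|\beta|^2\le V\le M^2,\qquad |F|^2\le2V,\qquad 1\le w\le1+N^2, \tag{7}$$

$$w(r,\xi)\le e^{|\xi-\xi'|/\delta}\,w(r,\xi'),\qquad w_\delta\le(\delta'/\delta)^{d+2}\,w_{\delta'}\quad\text{for }\delta\le\delta'. \tag{8}$$

For every $\omega$, the equation with the smooth drift $\beta$ and the noise $\omega$ generates a flow of diffeomorphisms $\varphi_{u,v}$. Along the line $r\mapsto(r,\varphi_{u,r}(\xi))$, define the *displacement*, the *clock* and the *discount*:

$$D_{u,v}(\xi)=\int_u^vF\,dr,\qquad\Theta_{u,v}(\xi)=\int_u^vw\,dr,\qquad\Pi_{u,v}(\xi)=\exp\Big(-\frac1\mu\int_u^v(1+2V)\,dr\Big).$$

Adding a zero column makes $\nabla F$ a square matrix $A=[\nabla F,0]$. The matrix $J_{u,v}=I+[\nabla D_{u,v},0]$ solves $\partial_vJ=AJ$ along the same line. To control its inverse as well, put

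$$\mathbf J=\operatorname{diag}\big(J,(J^{-1})^T\big),\qquad \mathbf A=\operatorname{diag}(A,-A^T).$$

Then $\partial_v\mathbf J=\mathbf A\mathbf J$ and $\mathbf J_{\sigma,v}(\xi)=\mathbf J_{u,v}(\varphi_{\sigma,u}(\xi))\,\mathbf J_{\sigma,u}(\xi)$.

Our measure of instability is

$$\Gamma_{\sigma,\tau}(\xi)=\iint_{\sigma<u<v<\tau}\Big(1+\frac{|\mathbf J_{\sigma,v}-\mathbf J_{\sigma,u}|^p}{(\Theta_{\sigma,v}-\Theta_{\sigma,u})^q}\Big)\,d\Theta_{\sigma,u}\,d\Theta_{\sigma,v}.$$

For fixed parameters the integrand is bounded, because $\mathbf A$ is bounded, $w\ge1$ and $p>q$. So $\Gamma$ is nondecreasing and Lipschitz in $\tau$, uniformly in $\xi$.

Finally, for Borel $g\ge0$ on $[0,1]\times\mathbb R^d$, define a random operator and a norm:

$$\mathcal K_\delta g(\sigma,\xi)=\int_\sigma^1\mathbf 1_{\{\Theta_{\sigma,v}(\xi)\le1\}}\,\Pi_{\sigma,v}(\xi)\,g(v,\varphi_{\sigma,v}(\xi))\,d_v\Gamma_{\sigma,v}(\xi),$$

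$$\|g\|_\delta^2=\iint |g|^2\,w_\delta\,d\xi\,d\sigma .$$

**5.2. An $L^2$ estimate.**

**Lemma 5.1.** *There is $\mu_0>0$, depending only on $d$, such that for $\mu\le\mu_0$, all $b,N,\eta,\delta$ and all deterministic Borel $g\ge0$,*

$$\|\mathbb E\,\mathcal K_\delta g\|_\delta\le\mu\,\|g\|_\delta .$$

*Proof.* *Step 1: two Poincaré inequalities.* Fix a time, a number $\rho\in(0,1]$ and a vector-valued $U\in H^1(\mathbb R^d)$. Since $V\le\mu^2/\delta^2$,

$$\iint V(\xi)\,k_{\rho\delta}(z)\,|U(\xi+z)-U(\xi)|^2\,d\xi\,dz\le C\mu^2\rho^2\int|\nabla U|^2 .$$

Use $|a|^2\le2|a'|^2+2|a-a'|^2$ and $k_{\rho\delta}\le\rho^{-d}k_\delta$ to obtain

$$\rho^{-2}\int V|U|^2\le2\rho^{-d-2}\int w|U|^2+C\mu^2\int|\nabla U|^2. \tag{9}$$

Exchanging the roles of $U(\xi)$ and $U(\xi+z)$, with $\rho=1$, gives

$$\int w|U|^2\le\int(1+2V)|U|^2+C\mu^2\int|\nabla U|^2. \tag{10}$$

*Step 2: an auxiliary operator.* With a constant $\lambda=\lambda(d)$ to be chosen, put

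$$W^\rho_{u,v}=\big(1+\rho^{-1}|\mathbf J_{u,v}-I|\big)^p\exp\big(-\lambda\rho^{-d-2}\Theta_{u,v}\big),$$

$$T_\rho g(u,\xi)=\mathbb E\int_u^1W^\rho_{u,v}\,\Pi_{u,v}\;g(v,\varphi_{u,v}(\xi))\,d_v\Theta_{u,v}.$$

We claim that

$$\|T_\rho g\|_\delta\le C\mu\|g\|_\delta. \tag{11}$$

It suffices to treat smooth, compactly supported $g\ge0$. Indeed, $T_\rho$ is a positive kernel operator, so the bound passes to lower semicontinuous functions by monotone convergence, and then to Borel functions by approximation from above.

The pair $Y_v=(Y^0_v,Y^1_v)=(I,\rho^{-1}(\mathbf J_{u,v}-I))$ solves the linear system

$$\dot Y^0=0,\qquad\dot Y^1=\mathbf A\,(Y^1+\rho^{-1}Y^0).$$

The entries of $\mathbf A$ are first derivatives of $F$. Hence the tensor $Y^{\otimes p}$ solves a linear system with matrix $\sum_j\partial_jG_j(v,\varphi_{u,v}(\xi))$, where each $G_j$ is a constant linear function of $F$. By (7), $|G_j|\le C\rho^{-1}\sqrt V$. As $p$ is even, there is a fixed tensor $\mathsf e$ with $|Y|^p=\langle Y^{\otimes p},\mathsf e\rangle$.

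Let $c=\mu^{-1}(1+2V)+\lambda\rho^{-d-2}w$, and let $U$ solve the backward system

$$\partial_uU+\tfrac12\Delta U+\beta\cdot\nabla U+\sum_j(\partial_jG_j)^TU-cU=-wg\,\mathsf e,\qquad U(1,\cdot)=0.$$

The coefficients and all their space derivatives are bounded. So $U$ exists and is Lipschitz in time with values in every Sobolev space $H^m$. Itô's formula gives

$$\big\langle(I,0)^{\otimes p},U(u,\xi)\big\rangle=\mathbb E\int_u^1|Y_v|^p\,e^{-\int_u^vc}\,(wg)(v,\varphi_{u,v}(\xi))\,dv,$$

where $c$ is integrated along the flow line. Therefore $T_\rho g\le C|U|$.

Multiply the system by $U$, integrate over time and space, and integrate by parts in the terms containing $\partial_jG_j$:

$$\begin{aligned}\tfrac12\iint|\nabla U|^2+\iint c|U|^2&\le C\rho^{-1}\iint\sqrt V\,|U|\,|\nabla U|+C\|g\|_\delta\|U\|_\delta\\&\le\tfrac14\iint|\nabla U|^2+C_0\rho^{-2}\iint V|U|^2+C\|g\|_\delta\|U\|_\delta .\end{aligned}$$

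Here $C_0$ depends only on $d$, and not on $\lambda$. Choose $\lambda=2C_0$. Applying (9) on the right and (10) on the left, we get

$$\big(\tfrac14-C\mu\big)\iint|\nabla U|^2+\mu^{-1}\|U\|_\delta^2\le C\|g\|_\delta\|U\|_\delta .$$

This proves (11) for small $\mu$.

*Step 3: conclusion.* If $0<\Theta_{u,v}\le1$, choose $\rho\in\{1,\frac12,\frac14,\dots\}$ with $(\rho/2)^{d+2}<\Theta_{u,v}\le\rho^{d+2}$. Then $\Theta_{u,v}^{-q}\le(2/\rho)^{p/2}$. Summing over all dyadic $\rho\le1$, we find

$$1+|\mathbf J_{u,v}-I|^p\,\Theta_{u,v}^{-q}\le C\sum_\rho\rho^{p/2}\,W^\rho_{u,v}.$$

Also, $1+|\mathbf J_{\sigma,u}|^p\le CW^1_{\sigma,u}$ when $\Theta_{\sigma,u}\le1$. Along a flow line,

$$\mathbf J_{\sigma,v}-\mathbf J_{\sigma,u}=(\mathbf J_{u,v}-I)\,\mathbf J_{\sigma,u},\qquad\Pi_{\sigma,v}=\Pi_{\sigma,u}\Pi_{u,v}.$$

Fubini's theorem and the independence of the increments before and after $u$ now yield

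$$\mathbb E\,\mathcal K_\delta g\le C\sum_\rho\rho^{p/2}\,T_1T_\rho g .$$

By (11), the right side has norm at most $C\mu^2\|g\|_\delta$. This is at most $\mu\|g\|_\delta$ when $\mu_0$ is small. $\square$

From now on, $\mu\le\mu_0$.

**5.3. Comparing solutions with the flows.** For a solution $x$ and a scale $\delta$, define the *defect*

$$\Delta^x(u,v)=\Big|\int_u^v\big(b,\ |b_\delta|^2/M\big)(r,x_r)\,dr-D_{u,v}(x_u)\Big|.$$

It dominates $|x_v-\varphi_{u,v}(x_u)|$. Since $D$ is additive along flow lines, for $u\le v\le v'$ we have

$$\Delta^x(u,v')\le\Delta^x(u,v)+\Delta^x(v,v')+\big|D_{v,v'}(x_v)-D_{v,v'}(\varphi_{u,v}(x_u))\big|. \tag{12}$$

**Lemma 5.2.** *One can choose a deterministic $\eta=\eta(b,\mu,N)$ and an event $\mathcal G_N$, of probability at least $1-C/N$, on which $\sup|\omega|\le N$ and the following holds. Let $\delta$ be a scale, and let $x$ be a solution with $\sup|x|\le5N$ and $\int(|b(r,x_r)|-M)_+dr\le\delta$. Then*

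$$\sum_i\Delta^x(u_i,u_{i+1})\le2\delta$$

*for every partition of a subinterval into $1/\eta$ pieces of length at most $\eta$.*

*Proof.* Let $\Xi$ be the largest of the variables given by Lemma 4.1 for the functions $f_\delta$, with $R_0=8N$. It does not depend on $\eta$. Suppose that $\sup|\omega|\le N$.

Replacing $b$ by $b_\delta$ in the defects changes their sum by at most $\delta$. Write $x=\omega+h$, so that $\operatorname{Var}h\le N+1$. On a piece $[u,v]$, write $\varphi_{u,r}(x_u)=\omega_r+h'_r$. Then $h'_u=h_u$ and $\operatorname{Var}h'\le N\eta$. Moreover, $F(r,\omega_r+h'_r)$ is an average of $f_\delta(r,\omega_r+h'_r-\zeta)$ over $|\zeta|\le\eta$.

Compare both $h$ and $h'-\zeta$ with the constant $h_u$ by Lemma 4.1, and sum with Hölder's inequality. This gives

$$\sum_i\Delta^x(u_i,u_{i+1})\le\delta+2\,\Xi\,(N+1)^{4/5}\eta^{1/5}.$$

Choose $\eta$ so small that the last term is at most $1/N$ with probability at least $1-1/N$. Since $\delta\ge1/N$, the lemma follows. $\square$

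We keep this choice of $\eta$, which is allowed because Lemma 5.1 is uniform in $\eta$. Consider the following situation:

$$\omega\in\mathcal G_N,\qquad x,y\text{ are solutions on }[s,t],\qquad|x_s|\le N,\qquad|x_s-y_s|\le1/N. \tag{13}$$

Put $E=E_N(x)+E_N(y)$. Call a scale $\delta$ *light* if

$$\int_s^t\big[(|b(r,x_r)|-M)_++(|b(r,y_r)|-M)_+\big]\,dr\le\delta,$$

and *heavy* otherwise. The heights $M$ form a geometric sequence of ratio $2$, bounded by $N$. Hence $\sum_\delta M(a-M)_+\le2a\min(a,N)$ for $a\ge0$. As $M\delta=\mu$, it follows that

$$\#\{\text{heavy scales}\}\le2E/\mu. \tag{14}$$

If some scale is light, then $x$ and $y$ stay in $B(0,5N)$. So Lemma 5.2 applies to both solutions at every light scale.

**Lemma 5.3.** *There is $\gamma\in(0,1)$, depending only on $d$, with the following property. Assume (13). Let $\delta$ be light, let $s\le\sigma\le\tau\le t$, and set $\mathcal B=B(x_\sigma,10\delta)$. Suppose that*

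$$|x_\sigma-y_\sigma|\le3\delta,\qquad\delta^{-d}\int_{\mathcal B}\Gamma_{\sigma,\tau}(\xi)\,d\xi\le\gamma .$$

*Then, for all $v\in[\sigma,\tau]$ and $\xi\in\mathcal B$:*

(a) $\Theta_{\sigma,v}(\xi)\le1$;

(b) $|x_v-y_v|\le10\delta$ *and* $|\varphi_{\sigma,v}(\xi)-x_v|\le14\delta$;

(c) $\int_\sigma^vV(r,\varphi_{\sigma,r}(\xi))\,dr\le\int_\sigma^v|b_\delta(r,x_r)|^2dr+4\mu$.

*Proof.* Write $z_v=\varphi_{\sigma,v}(x_\sigma)$, $\theta_v=\Theta_{\sigma,v}(x_\sigma)$ and $\Gamma=\Gamma_{\sigma,\tau}$. We shall decrease $\gamma$ finitely many times.

*Step 1: the ball moves almost rigidly.* Let $\tau'\le\tau$ be the largest time up to which all flow lines from $\mathcal B$ stay within $12\delta$ of $z$. By (8), on $[\sigma,\tau']$ the rates of their clocks are within a factor $e^{12}$ of the rate of $\theta$. Since $\Gamma\ge\Theta_{\sigma,\tau'}^2/2$, we obtain $\theta_{\tau'}^2\le C\gamma$. This proves (a) up to $\tau'$.

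Apply (5) to each flow line, parametrized by its own clock:

$$|\mathbf J_{\sigma,v}(\xi)-\mathbf J_{\sigma,u}(\xi)|\le C\,\Gamma(\xi)^{1/p}(\theta_v-\theta_u)^\kappa,\qquad\sigma\le u\le v\le\tau'. \tag{15}$$

With $u=\sigma$, this gives $\int_{\mathcal B}|\nabla D_{\sigma,v}|^p\le C\gamma\delta^d$. By (6),

$$|D_{\sigma,v}(\xi)-D_{\sigma,v}(x_\sigma)|\le C\gamma^{1/p}\delta\le\delta,\qquad\xi\in\mathcal B. \tag{16}$$

The flow lines therefore stay within $11\delta$ of $z$. By continuity, $\tau'=\tau$.

*Step 2: regularity from intermediate times.* By (16), the homeomorphism $\varphi_{\sigma,u}$ sends $\partial\mathcal B$ to distance at least $9\delta$ from $z_u$. Hence $\varphi_{\sigma,u}(\mathcal B)\supset B(z_u,9\delta)$. We have

$$[\nabla D_{u,v},0]\circ\varphi_{\sigma,u}=(J_{\sigma,v}-J_{\sigma,u})\,J_{\sigma,u}^{-1},$$

and (15) gives $|J_{\sigma,u}|+|J_{\sigma,u}^{-1}|\le C(1+\Gamma)^{1/p}$. Take $m=p/3>d$. A change of variables and Hölder's inequality yield

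$$\int_{B(z_u,9\delta)}|\nabla D_{u,v}|^m\le C(\theta_v-\theta_u)^{\kappa m}\int_{\mathcal B}\Gamma^{1/3}(1+\Gamma)^{2/3}\le C(\theta_v-\theta_u)^{\kappa m}\gamma^{1/3}\delta^d .$$

By (6), for $\zeta,\zeta'\in B(z_u,9\delta)$,

$$|D_{u,v}(\zeta)-D_{u,v}(\zeta')|\le\gamma'\,(\theta_v-\theta_u)^\kappa\,\delta^{1-\alpha}|\zeta-\zeta'|^\alpha,\qquad\gamma'=C\gamma^{1/p}. \tag{17}$$

We require $\gamma'\le1/8$ and $3\gamma'\sum_{i\ge1}2^{-i/p}\le1$.

*Step 3: summing the defects.* Let $\tau''\le\tau$ be the largest time up to which $|y-z|\le8\delta$. For $\sigma\le u\le u'\le\tau''$, (17) shows that $\varphi_{u,u'}(y_u)\in B(z_{u'},9\delta)$. So (17) applies to the last term of (12), written for $y$.

Fix $v\in(\sigma,\tau'']$. Cut $[\sigma,v]$ into $2^i$ intervals on which $\theta$ has equal increments, and let $\delta a_i$ be the sum of the defects of $y$ over these intervals. The increments are at most $2^{-i}$. As $w\ge1$, so are the lengths. Lemma 5.2 thus gives $a_i\le2$ when $2^{-i}=\eta$.

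By (12), (17) and Hölder's inequality,

$$a_{i-1}\le a_i+\gamma'\,2^{-i\kappa}\,2^{i(1-\alpha)}a_i^\alpha=a_i+\gamma'\,2^{-i/p}a_i^\alpha .$$

Descending induction gives $a_0\le3$, that is, $\Delta^y(\sigma,v)\le3\delta$. Together with (16), this gives $|y_v-z_v|\le7\delta$. Hence $\tau''=\tau$.

The same argument applies to $x$, and gives $|x_v-z_v|\le\Delta^x(\sigma,v)\le3\delta$. Statement (b) follows. For (c), combine the last coordinate of (16) with $\Delta^x(\sigma,v)\le3\delta$, and multiply by $M=\mu/\delta$. $\square$

**5.4. Chains of scales.** A *chain* is a sequence of scales $\mathbf d=(\delta_1,\dots,\delta_n)$, $n\ge1$, with $\delta_{j+1}\ge4\delta_j$. There are at most $2N$ chains, and $n\le L$.

Let $g_*$ be the indicator of $[0,1]\times B(0,6N)$, and let

$$\mathcal A_\delta g(\sigma,\xi)=\delta^{-d}\int_{B(\xi,14\delta)}g(\sigma,\zeta)\,d\zeta .$$

To each chain we attach the random functions and the random variable

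$$g_n=\mathcal K_{\delta_n}g_*,\qquad g_j=\mathcal K_{\delta_j}\mathcal A_{\delta_{j+1}}g_{j+1}\quad(j<n),\qquad Z_{\mathbf d}=\iint g_*\,g_1\,d\xi\,d\sigma .$$

These objects do not depend on $x$, $y$, $s$ or $t$. This is the reason why a single null set will serve for all solutions.

**Lemma 5.4.** *For every chain, $\mathbb EZ_{\mathbf d}\le N^C\mu^n$.*

*Proof.* The function $g_{j+1}(v,\cdot)$ depends only on the increments of $\omega$ after $v$. In $\mathcal K_{\delta_j}$, the density with respect to $dv$ and the point $\varphi_{\sigma,v}(\xi)$ depend only on the increments before $v$. By Fubini's theorem,

$$\mathbb Eg_j=(\mathbb E\mathcal K_{\delta_j})\,\mathcal A_{\delta_{j+1}}\,\mathbb Eg_{j+1}.$$

By (8), $\|\mathcal A_{\delta'}g\|_\delta\le C(\delta'/\delta)^{(d+2)/2}\|g\|_{\delta'}$ for $\delta\le\delta'$. Lemma 5.1 therefore gives

$$\|\mathbb Eg_1\|_{\delta_1}\le(C\mu)^nN^{(d+2)/2}\|g_*\|_{\delta_n}.$$

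We conclude with the Cauchy–Schwarz inequality, (7) and $n\le\log_2N$. $\square$

**Lemma 5.5.** *Assume (13). If all the scales of a chain are light and $|x_t-y_t|>10\delta_n$, then*

$$Z_{\mathbf d}\ge N^{-C}\,e^{-(1+2E)/\mu}.$$

*Proof.* Put

$$\psi(\sigma)=\exp\Big(-\frac1\mu\int_\sigma^t\big[1+2|b|\min(|b|,N)\big](r,x_r)\,dr\Big).$$

Call $\sigma\in[s,t]$ *$j$-admissible* if $|x_\sigma-y_\sigma|\le3\delta_j$. We show by descending induction on $j$ that, for every $j$-admissible $\sigma$,

$$\delta_j^{-d}\int_{B(x_\sigma,10\delta_j)}g_j(\sigma,\xi)\,d\xi\ge(\gamma e^{-8})^{n-j+1}\psi(\sigma). \tag{18}$$

Work at the scale $\delta_j$, with $\mathcal B=B(x_\sigma,10\delta_j)$. The function $\tau\mapsto\delta_j^{-d}\int_{\mathcal B}\Gamma_{\sigma,\tau}$ is continuous and vanishes at $\sigma$. It exceeds $\gamma$ at $t$, since otherwise Lemma 5.3 would give $|x_t-y_t|\le10\delta_j$. Choose $\tau$ at which it equals $\gamma$.

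Let $v\in[\sigma,\tau]$ and $\xi\in\mathcal B$. By parts (a) and (c) of Lemma 5.3,

$$\mathbf 1_{\{\Theta_{\sigma,v}(\xi)\le1\}}\,\Pi_{\sigma,v}(\xi)\ge e^{-8}\,\psi(\sigma)/\psi(v).$$

If $j=n$, part (b) gives $g_*(v,\varphi_{\sigma,v}(\xi))=1\ge\psi(v)$. If $j<n$, part (b) shows that $v$ is $(j+1)$-admissible and that

$$B(x_v,10\delta_{j+1})\subset B(\varphi_{\sigma,v}(\xi),14\delta_{j+1}).$$

The induction hypothesis then gives

$$\mathcal A_{\delta_{j+1}}g_{j+1}(v,\varphi_{\sigma,v}(\xi))\ge(\gamma e^{-8})^{n-j}\psi(v).$$

In both cases, integrate over $[\sigma,\tau]\times\mathcal B$ against $\delta_j^{-d}\,d_v\Gamma_{\sigma,v}(\xi)\,d\xi$, which has mass $\gamma$. This proves (18).

Since $\delta_1$ is light, every $\sigma\in[s,t]$ with $\sigma\le s+N^{-2}$ satisfies

$$|x_\sigma-y_\sigma|\le N^{-1}+\delta_1+2(\mu/\delta_1)N^{-2}\le3\delta_1 .$$

These times are therefore $1$-admissible, and in particular $t>s+N^{-2}$. Integrating (18) over them gives

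$$Z_{\mathbf d}\ge N^{-2-d}(\gamma e^{-8})^n\,e^{-(1+2E)/\mu}.$$

As $n\le\log_2N$, the lemma follows. $\square$

**5.5. Collecting the results.**

*Proof of Theorem 2.1.* Fix $\mu$, and let $N$ run through the powers of $2$. Apply Lemmas 5.2 and 5.4, Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $N$, we have $\omega\in\mathcal G_N$ and $Z_{\mathbf d}\le N^C\mu^n$ for every chain.

Fix such $\omega$ and $N$. Take any pair of solutions as in (13), and suppose that $\varrho=\min(1,|x_t-y_t|)$ is positive. At least $\log_2(N\varrho/10)$ scales satisfy $10\delta<\varrho$. Discard the heavy ones, and keep every second one of the rest, starting with the smallest. By (14), the number $n$ of scales kept satisfies

$$\log_2(N\varrho/10)\le2n+2E/\mu .$$

If $n\ge1$, these scales form a chain to which Lemma 5.5 applies. Comparing the two bounds on $Z_{\mathbf d}$ gives

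$$n\log(1/\mu)\le C\log N+(1+2E)/\mu,$$

which also holds when $n=0$. Consequently,

$$\log(N\varrho)\le\frac{C\log N}{\log(1/\mu)}+\frac{C(1+E)}{\mu}.$$

The constant $C$ does not depend on $\mu$. Choose $\mu=\mu(d,\varepsilon)$ with $C/\log(1/\mu)\le\varepsilon/2$, and put $C_\varepsilon=C/\mu$. Then

$$\varrho\le N^{\varepsilon/2-1}\,e^{C_\varepsilon(1+E)}.$$

Given a small $\ell$, take $N$ with $1/(2N)<\ell\le1/N$. Then $N\ge R_0$, $E_N\le E_{1/\ell}$ and $N^{\varepsilon/2-1}e^{C_\varepsilon}\le\ell^{1-\varepsilon}$. This is (3). $\square$

*Proof of Theorem 2.2.* (a) Put $\Psi(r)=r^2/\Phi(r)$, which is nondecreasing. By $(H_\Phi)$,

$$r\min(r,N)\le\Psi(N)\,\Phi(r)\qquad\text{for all }r\ge0,\ N>0.$$

Take $\omega$ as in Theorem 2.1, with $\varepsilon=1/4$. Suppose that two solutions agree at a time $t_*$ and differ at a later time. Let $\ell_j=\exp(-2^j)$. For large $j$, let $t_j$ be the first time after $t_*$ at which $|x-y|=\ell_j$. Then $t_j<t_{j-1}$ and $\ell_{j-1}=\ell_j^{1/2}$. For large $j$, estimate (3) on $[t_j,t_{j-1}]$ gives

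$$\int_{t_j}^{t_{j-1}}\big[\Phi(|b(r,x_r)|)+\Phi(|b(r,y_r)|)\big]\,dr\ge\frac{2^j}{4\,C_{1/4}\,\Psi(e^{2^j})}.$$

Condition (4) says that $\int_0^\infty du/\Psi(e^u)=\infty$. By Cauchy's condensation test, the right sides have an infinite sum. The intervals do not overlap, so one of the two actions is infinite. This proves uniqueness forward in time.

For uniqueness backward in time, apply the same result to the drift $-b(1-r,\xi)$ and the Brownian path $\omega_{1-r}-\omega_1$.

(b) Take $b(\xi)=(1/\xi_1,0,\dots,0)$, with $b=0$ when $\xi_1=0$. Only the first coordinate matters, so let $d=1$. The three-dimensional Bessel process started at $0$ is a strong solution $X(\omega)$, and it is positive at positive times. The path $-X(-\omega)$ is a second solution driven by $\omega$.

The expected occupation density of $X$ over $[0,\infty)$ is $2\xi$. Hence

$$\mathbb E\int_0^1\Phi(1/X_t)\,dt\le\Phi(1)+2\int_0^1\Phi(1/\xi)\,\xi\,d\xi=\Phi(1)+2\int_1^\infty\frac{\Phi(r)}{r^3}\,dr<\infty .$$

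Both solutions therefore have finite action almost surely. $\square$

## 6. The proof of Lemma 4.1

We may assume that $f$ is scalar and $|f|\le1$. Davie's estimate ([9], Proposition 2.1), after scaling and conditioning at time $u$, states that for every even $n$,

$$\Big\|\int_u^v[f(r,\omega_r+z)-f(r,\omega_r+z')]\,dr\Big\|_{L^n(\mathbb P)}\le C_n\,(v-u)^{1/2}\,|z-z'|,$$

where $C_n$ does not depend on $f$.

Suppose first that $f$ is continuous. Apply Kolmogorov's criterion in the space variable, and then in time with values in a Hölder space. We obtain a random variable $\Xi_0$, whose mean is bounded in terms of $d$ and $R_0$ only, such that

$$\Big|\int_u^v[f(r,\omega_r+z)-f(r,\omega_r+z')]\,dr\Big|\le\Xi_0\,(v-u)^{2/5}\,|z-z'|^{4/5}$$

for all $u<v$ and $z,z'\in B(0,R_0)$.

Cut $[u,v]$ into $2^i$ equal intervals, and freeze $h$ at the left endpoint of each. Let $I_i$ be the resulting value of $\int_u^vf(r,\omega_r+h_r)\,dr$. By Hölder's inequality,

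$$|I_i-I_{i-1}|\le\Xi_0\,\big(2^{-i}(v-u)\big)^{2/5}\,2^{i/5}\,(\operatorname{Var}h)^{4/5}.$$

These bounds are summable, and $I_i$ converges to the unfrozen integral because $f$ is continuous. Comparing $I_0$ with the integral for the constant $z$ proves the lemma for continuous $f$. It also gives $\mathbb E\,\Xi\le K$, where $K$ depends only on $d$ and $R_0$.

Now consider the class of Borel functions $f$ with $|f|\le1$ for which the lemma holds with $\mathbb E\,\Xi\le K$. Suppose that $f_n$ belongs to this class, with variable $\Xi_n$, and that $f_n\to f$ everywhere. By dominated convergence along each path and Fatou's lemma, $f$ belongs to the class, with $\Xi=\liminf_n\Xi_n$. The class thus contains the continuous functions bounded by $1$ and is closed under pointwise limits of sequences. It therefore contains every Borel function with values in $[-1,1]$. $\square$

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* 2nd ed., Birkhäuser (2008).

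[2] L. Anzeletti, K. Lê, C. Ling. *Path-by-path uniqueness for stochastic differential equations under Krylov–Röckner condition.* arXiv:2304.06802.

[3] A. Baradat, C. Léonard. *Minimizing relative entropy of path measures under marginal constraints.* arXiv:2001.10920.

[4] L. Beck, F. Flandoli, M. Gubinelli, M. Maurelli. *Stochastic ODEs and stochastic linear PDEs with critical drift: regularity, duality and uniqueness.* Electron. J. Probab. 24, 2019, no. 136.

[5] E. Carlen. *Conservative diffusions.* Comm. Math. Phys. 94, 1984, 293–315.

[6] R. Catellier, M. Gubinelli. *Averaging along irregular curves and regularisation of ODEs.* Stochastic Process. Appl. 126, 2016, 2323–2366.

[7] P. Cattiaux, C. Léonard. *Minimization of the Kullback information of diffusion processes.* Ann. Inst. H. Poincaré Probab. Statist. 30, 1994, 83–132; correction, 31, 1995.

[8] A. S. Cherny. *On the strong and weak solutions of stochastic differential equations governing Bessel processes.* Stochastics Stochastics Rep. 70, 2000, 213–219.

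[9] A. M. Davie. *Uniqueness of solutions of stochastic differential equations.* Int. Math. Res. Not., 2007, rnm124.

[10] A. M. Garsia, E. Rodemich, H. Rumsey. *A real variable lemma and the continuity of paths of some Gaussian processes.* Indiana Univ. Math. J. 20, 1970, 565–578.

[11] E. Hess-Childs, K. Rowan. *Sharp pathwise nonuniqueness for additive SDEs.* arXiv:2604.23883.

[12] D. Kinzebulatov, K. R. Madou. *Strong solutions of SDEs with singular (form-bounded) drift via Röckner–Zhao approach.* arXiv:2306.04825.

[13] N. V. Krylov, M. Röckner. *Strong solutions of stochastic equations with singular time dependent drift.* Probab. Theory Relat. Fields 131, 2005, 154–196.

[14] C. Léonard. *A convex optimization problem arising from probabilistic questions.* CMAP, École Polytechnique, R.I. 506, 2003.

[15] D. Luo, G. Zhao. *Strong solvability and its failure for critical SDEs.* arXiv:2610.41128.

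[16] M. Röckner, G. Zhao. *SDEs with critical time dependent drifts: strong solutions.* arXiv:2103.05803.

[17] A. V. Shaposhnikov. *Some remarks on Davie's uniqueness theorem.* Proc. Edinb. Math. Soc. 59, 2016, 1019–1035.

[18] A. Shaposhnikov, L. Wresch. *Pathwise vs. path-by-path uniqueness.* Ann. Inst. H. Poincaré Probab. Statist. 58, 2022.

[19] B. S. Tsirelson. *An example of a stochastic differential equation having no strong solution.* Theory Probab. Appl. 20, 1975, 416–418.

[20] A. S. Üstünel. *Strong solutions of SDE's with rough coefficients.* arXiv:2507.21592.

[21] A. Yu. Veretennikov. *On strong solutions and explicit formulas for solutions of stochastic integral equations.* Math. USSR Sb. 39, 1981, 387–403.

[22] A. K. Zvonkin. *A transformation of the phase space of a diffusion process that removes the drift.* Math. USSR Sb. 22, 1974, 129–149.
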